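# Fixed-Time Convergence to the Exact Residual Set under Non-vanishing Disturbances of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a fixed-time stable (FxTS) system can still forget its initial state in a fixed time when a bounded, non-vanishing disturbance acts on it. We require that, after a time independent of the initial state and of the disturbance bound, the reachable set equal the smallest possible residual set. For disturbances acting in all state directions, we prove that a continuous, time-invariant system with this property exists if and only if the dimension is at least two. The system is explicit, and its residual sets are off-center balls. In the same setting, the property fails whenever the vector field is locally Lipschitz away from the origin. It also fails whenever the residual sets are sublevel sets of one $C^1$ function at continuously increasing levels. As a case study, we obtain the property for a double integrator with a matched disturbance and an unconstrained input, using a closed-form continuous feedback.

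## I. Introduction

Control tasks with deadlines call for transients that end by a known time. Finite-time stability [1] provides convergence in a time that depends on the initial state, and fixed-time stability (FxTS) [2] bounds this time uniformly. Once the bound has elapsed, the state carries no information about where it started.

Under non-vanishing disturbances, the equilibrium is replaced by a residual set. The authors in [3] consider a $C^1$ Lyapunov function satisfying
$$\dot V\le -c_1V^{1+1/\mu}-c_2V^{1-1/\mu}+c_3, \tag{1}$$
and estimate the time needed to reach a sublevel set of $V$. For large $c_3$, this set is enlarged by a factor $k>1$, and the logarithm in the time estimate diverges as $k\to1$. Fixed-time input-to-state stability [4] and the practical notions reviewed in [5] likewise guarantee entry into some outer estimate of the residual set.

For linear discrete-time systems, the smallest residual set is the minimal robust positively invariant set [6], [7]. It is reached in finitely many steps when the system matrix is nilpotent. In continuous time, sliding-mode feedback can reduce the residual set to a point, but it is discontinuous and must dominate the disturbance. To our knowledge, it has not been asked whether the margin in results based on (1) comes from the analysis or from the dynamics. That is, can one continuous, time-invariant system reach its *exact* residual set in one fixed time, for every disturbance bound?

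In this paper, we answer this question for disturbances acting in all state directions. A margin is unavoidable for scalar systems and for fields that are locally Lipschitz away from the origin. In every dimension $n\ge2$, however, an arbitrarily small relative change of the standard radial FxTS field removes it.

The construction defines a Lyapunov function implicitly, as in [8]. Its level sets come from the Tait–Kneser theorem: the osculating circles of a spiral are nested, and they form a non-differentiable foliation [9]. This geometry is classical, and our contribution is its use against disturbances. We also treat the double integrator, with a feedback in the spirit of the continuous terminal sliding laws of [10].

Section II defines exact settling, and Section III gives the obstructions and the construction. Section IV presents the case study. Section V discusses the scope of the results, and Section VI concludes.

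## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $D^+$ for the upper right Dini derivative.

### A. Residual Sets

Consider the system
$$\dot x=f(x)+E\phi(t),\qquad x\in\mathbb R^n, \tag{2}$$
where $f$ is continuous, $f(0)=0$, and $E$ is a constant matrix. An *$\epsilon$-solution* is a Carathéodory solution for some Borel disturbance with $\|\phi(t)\|\le\epsilon$. Uniqueness is not assumed.

Let $\mathcal R_\epsilon(t,x_0)$ be the set of values at time $t$ of all $\epsilon$-solutions starting at $x_0$, and define
$$A_\epsilon=\bigcup_{t\ge0}\mathcal R_\epsilon(t,0),\qquad R_\epsilon=\operatorname{cl}A_\epsilon .$$
A solution can wait at the origin, so $\mathcal R_\epsilon(t,0)$ grows with $t$. Hence any closed set that contains all $\epsilon$-solutions after some fixed time contains $R_\epsilon$. We call $R_\epsilon$ the *exact residual set*.

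### B. Fixed-Time Stability and Exact Settling

**Definition 1.** Suppose that the solutions of (2) are forward complete, the origin is Lyapunov stable for $\epsilon=0$, and the sets $R_\epsilon$ are bounded and shrink to the origin as $\epsilon\to0$. The system *settles exactly in time $T$* if
$$\mathcal R_\epsilon(t,x_0)=R_\epsilon\qquad\text{for all }\epsilon\ge0,\ x_0\in\mathbb R^n,\ t\ge T. \tag{3}$$

For $\epsilon=0$, this is FxTS. As in (1), fix $c_1,c_2>0$ and $\mu>1$, and set
$$a_1=1+\tfrac1\mu,\qquad a_2=1-\tfrac1\mu,\qquad \alpha(r)=c_1r^{a_1}+c_2r^{a_2},\qquad T_0=\frac1{2\sqrt{c_1c_2}}.$$
For $r>0$ and $0\le\rho\le1$, we have
$$\frac r{\alpha(r)}\le T_0,\qquad \int_0^\infty\frac{dr}{\alpha(r)}=\pi\mu T_0,\qquad \alpha(\rho r)\le\rho^{a_2}\alpha(r). \tag{4}$$

Two of our negative results rest on the following lemma.

**Lemma 1.** *Let $b$ be strictly increasing and right-continuous on an open interval $I$. Then there is $\epsilon\in I$ for which no absolutely continuous $w:[0,t_*]\to\mathbb R$, with $t_*>0$, has both of the following properties:*

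1. *$w>b(\epsilon)$ on $[0,t_*)$, and $w(t_*)=b(\epsilon)$;*
2. *for some $L>0$ and all small $\eta>0$, $\dot w\ge-L\eta$ a.e. on $\{w\le b(\epsilon+\eta)\}$.*

The proof is given in Appendix I.

## III. Exact Settling under Full-State Disturbances

Throughout this section, $E$ is the identity matrix.

### A. Obstructions

**Theorem 1.** *Suppose that every $R_\epsilon$ is bounded, and let $I\subset(0,\infty)$ be an open interval.*

*(i) Let $f$ be locally Lipschitz on $\mathbb R^n\setminus\{0\}$. For each $\epsilon>0$, there are $\rho,L>0$ such that, for each $t\ge0$, some $\epsilon$-solution satisfies*
$$\operatorname{dist}(x(0),R_\epsilon)\le\rho,\qquad \operatorname{dist}(x(t),R_\epsilon)=\tfrac\rho2e^{-Lt}.$$

*(ii) If $n=1$, then for some $\epsilon\in I$, some maximal $\epsilon$-solution never enters $R_\epsilon$.*

*(iii) The conclusion of (ii) holds for any $n$ if $R_\epsilon=\{V\le b(\epsilon)\}$ for all $\epsilon\in I$, where $V$ is $C^1$ and $b$ is continuous and strictly increasing.*

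*In none of these cases does (2) settle exactly.*

*Proof.* (i) Choose $\rho$ so that $\|f(x)\|\le\epsilon/2$ for $\|x\|\le2\rho$. Moving along rays at speed $\epsilon/2$ shows that this ball lies in $A_\epsilon$. Let $L$ be a Lipschitz constant of $f$ on the compact set
$$X=\{x:\ \|x\|\ge\rho,\ \operatorname{dist}(x,R_\epsilon)\le\rho\}.$$

Pick $x_1$ at distance $\frac\rho2e^{-Lt}$ from $R_\epsilon$, and an $\epsilon$-solution $\bar x:[0,t]\to A_\epsilon$ with $\|\bar x(t)-x_1\|<\rho e^{-Lt}$. Solve (2) backward from $x(t)=x_1$, using the disturbance of $\bar x$. This solution never meets $A_\epsilon$, because $x_1\notin A_\epsilon$. Thus $\|x\|>2\rho$, and both solutions lie in $X$ while $\|x-\bar x\|\le\rho$. Grönwall's inequality gives $\|x(s)-\bar x(s)\|<\rho e^{-Ls}$, so $x$ extends to $s=0$ and has the stated properties.

(ii) Let $h=-f$ and $b(\epsilon)=\max R_\epsilon$. No $\epsilon$-solution can move upward through a point where $h>\epsilon$, so $h\le\epsilon$ on $[0,b(\epsilon)]$. Moreover, $h(b(\epsilon))=\epsilon$, since otherwise $\phi\equiv\epsilon$ would carry points of $A_\epsilon$ beyond $b(\epsilon)$. Hence $b$ is strictly increasing.

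Suppose that the conclusion fails, and let $\epsilon\in I$. Every point with $|h|\le\epsilon$ is a constant $\epsilon$-solution, so there is no such point beyond $b(\epsilon)$. By continuity, $h>\epsilon$ on $(b(\epsilon),\infty)$. Since $h(b(\epsilon+))=\epsilon$, it follows that $b$ is right-continuous.

Now take $\epsilon$ from Lemma 1, and a solution of $\dot x=\epsilon-h(x)$ that starts above $b(\epsilon)$. It has property 2 with $L=1$, so it cannot reach $b(\epsilon)$. This is a contradiction.

(iii) We first show that
$$\nabla V(x)\cdot f(x)+\epsilon'\|\nabla V(x)\|\ge0\qquad\text{if }V(x)=b(\epsilon'),\ \epsilon'\in I. \tag{5}$$
Otherwise $x\ne0$, and $V$ decreases at a uniform rate along all $\epsilon'$-solutions in a small ball about $x$. Since $x\in R_{\epsilon'}$, there are $\epsilon'$-solutions from the origin that end arbitrarily close to $x$. Their speed in the ball is bounded, so the duration of their final stay in it is bounded below. Thus $V>b(\epsilon')$ somewhere on one of them, which is impossible.

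Take $\epsilon$ from Lemma 1, and consider
$$\dot x\in f(x)+\operatorname*{arg\,max}_{\|\phi\|\le\epsilon}\nabla V(x)\cdot\phi .$$
The right-hand side is upper semicontinuous with nonempty compact convex values, so a solution exists from every point [11, Ch. 2]. Start one outside $R_\epsilon$. By (5), $w=V(x)$ satisfies $\dot w\ge-(\epsilon'-\epsilon)\|\nabla V(x)\|$ when $w=b(\epsilon')$. The gradient is bounded on compact time intervals, so Lemma 1 rules out entry into $R_\epsilon$. ∎

**Remark 1.** Part (i) is the classical backward-uniqueness argument, applied at the boundary of $R_\epsilon$; see [12] for its use at an undisturbed equilibrium. It covers the standard field
$$f_{\rm rad}(x)=-\alpha(\|x\|)\,x/\|x\|.$$
For such fields, reaching a margin $\eta$ takes a worst-case time of order at least $\log(1/\eta)$.

### B. A Field That Settles Exactly

Let $n\ge2$ and $\kappa\ge1$. Define $J$ by $Je_1=e_2$, $Je_2=-e_1$, and $Je_i=0$ for $i>2$. Set
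$$Q(r)=e^{\kappa(\ln r)J},\qquad m(r)=-\int_0^rQ(\rho)e_1\,d\rho,\qquad K(r)=\{x:\|x-m(r)\|\le r\}.$$
Integration gives $\|m(r)\|=r/\sqrt{1+\kappa^2}$.

The curve $m$ has unit speed and contains no straight segment. Hence
$$F(x,r)=\|x-m(r)\|-r$$
is 2-Lipschitz in $r$, and decreases strictly from $\|x\|$ to $-\infty$. Let $V(x)$ be its unique zero. Then $V$ is continuous, positive definite and proper, and $\{V\le r\}=K(r)$. Each $x\ne0$ has unique coordinates
$$x=m(r)+rQ(r)\xi,\qquad r=V(x),\quad\|\xi\|=1. \tag{6}$$

On the unit sphere, define
$$g=1-\xi_1=\tfrac12\|\xi-e_1\|^2,\qquad P=g\,e_2+\xi_2(e_1-\xi),\qquad \tau(\xi)=\frac2\kappa\,g^{-3/4}P .$$
Direct computation gives $P\cdot\xi=0$ and $\|P\|=g$. Thus $\tau$, extended by $\tau(e_1)=0$, is a continuous tangent field. Our vector field is
$$f_\kappa(x)=\alpha(r)\,Q(r)\big(-\xi+\tau(\xi)\big),\qquad f_\kappa(0)=0. \tag{7}$$

This field is continuous. Since $\partial_rF=-g$ at $r=V(x)$, it is smooth except at the origin and on the logarithmic spiral
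$$p(r)=m(r)+rQ(r)e_1 .$$
For $n=2$, the circles $\partial K(r)$ are the osculating circles of this spiral. The bounds on $m$ and $\tau$ also give
$$\|f_\kappa(x)-f_{\rm rad}(x)\|\le O(1/\kappa)\,\|f_{\rm rad}(x)\|\quad\text{uniformly in }x.$$

We measure progress along $\tau$ by
$$q=\frac{\xi_2}{g}\quad(\xi\ne e_1),\qquad H(q)=\int_0^q(1+\rho^2)^{-3/4}\,d\rho .$$
Along any Lipschitz curve on the sphere that avoids $e_1$, these satisfy
$$q'=g^{-2}P\cdot\xi',\qquad 1+q^2\le 2/g,\qquad |H|<3. \tag{8}$$

The next lemma controls the final approach to the residual set.

**Lemma 2.** *Let $\xi$ be a Lipschitz curve on the unit sphere, defined on $[s_0,s_1]\subset[0,1)$. Suppose that, a.e.,*
$$\xi'=\kappa J\xi+\xi-e_1+\theta\big(\tau(\xi)+d-\xi\big), \tag{9}$$
*where $\theta\ge0$ and $d$ are measurable, and $\|d(s)\|\le1-\frac{a_2}2(1-s)$. Then*
$$\int_{s_0}^{s_1}\theta\,ds\le\frac4{a_2}+13\kappa^2 .$$

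The proof is given in Appendix II. We can now state the main result.

**Theorem 2.** *Let $n\ge2$ and $\kappa\ge1$. The system $\dot x=f_\kappa(x)+\phi$ settles exactly in time*
$$T=\frac1{2\sqrt{c_1c_2}}\Big(\frac{17\mu}{a_2}+13\kappa^2\Big),$$
*and its exact residual sets are the balls*
$$R_\epsilon=K(\alpha^{-1}(\epsilon))=\{x:\ c_1V(x)^{a_1}+c_2V(x)^{a_2}\le\epsilon\}.$$

*Proof.* Put $r_\epsilon=\alpha^{-1}(\epsilon)$, and let $r(t)=V(x(t))$ along an $\epsilon$-solution.

*Step 1: approach with a margin.* Suppose that $r(t)>r_\epsilon$. The gradient of $F(\cdot,r(t))$ at $x(t)$ is the unit vector $Q\xi$, and $Q\xi\cdot f_\kappa=-\alpha(r)$. Hence, as $h\downarrow0$,
$$F(x(t+h),r(t))\le-h\big(\alpha(r(t))-\epsilon\big)+o(h).$$
Since $F$ is decreasing and 2-Lipschitz in $r$, we obtain
$$D^+r\le-\tfrac12\big(\alpha(r)-\epsilon\big)\qquad\text{when }r>r_\epsilon. \tag{10}$$
Thus $r(t)\le\max\{r(0),r_\epsilon\}$. This gives forward completeness, invariance of $K(r_\epsilon)$, and stability for $\epsilon=0$. If $\epsilon=0$, the origin is reached within time $2\pi\mu T_0$.

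If $\epsilon>0$ and $r>r_\epsilon$, then (4) yields
$$1-\frac\epsilon{\alpha(r)}\ge1-\Big(\frac{r_\epsilon}r\Big)^{a_2}\ge\frac{a_2}2\min\Big\{1,\ln\frac r{r_\epsilon}\Big\}. \tag{11}$$
Hence $r\le e\,r_\epsilon$ after a time of at most $4\pi\mu T_0/a_2$.

*Step 2: removal of the margin.* Suppose that $r_\epsilon<r\le e\,r_\epsilon$ on $[t_0,t_1]$. By (10),
$$s=1-\ln(r/r_\epsilon)\in[0,1)$$
is a continuous, strictly increasing function of $t$ with a Lipschitz inverse $t(s)$. Therefore $x$ and $\xi$ are Lipschitz functions of $s$, even where the solution crosses the spiral.

Let a prime denote $d/ds$, and put
$$\theta=\alpha(r)\,t'/r,\qquad d=Q^{\mathsf T}\phi/\alpha(r).$$
Changing variables in the integral form of (2) gives
$$x'=rQ\,\theta(\tau+d-\xi)\quad\text{a.e.}$$
Differentiating (6), with $r'=-r$, gives
$$x'=rQ(e_1-\xi-\kappa J\xi+\xi').$$
These two identities yield (9), and (11) gives the required bound on $d$. By Lemma 2 and (4),
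$$t_1-t_0=\int\frac{r\,\theta}{\alpha(r)}\,ds\le T_0\Big(\frac4{a_2}+13\kappa^2\Big).$$
Since $4\pi\mu+4<17\mu$, every $\epsilon$-solution lies in $K(r_\epsilon)$ for all $t\ge T$.

*Step 3: every point of $K(r_\epsilon)$ is attained.* Fix a target with coordinates $(r,\xi^*)$, where $0<r\le r_\epsilon$. From any initial state, $\phi=0$ leads to the origin within time $2\pi\mu T_0$, and the solution can wait there.

Next, follow the spiral $x=p(\rho)$ from $\rho=0$ to $\rho=r$, with
$$\kappa\dot\rho=\sqrt{\alpha(r)^2-\alpha(\rho)^2}.$$
We have $dp/d\rho=\kappa Qe_2$ and $f_\kappa(p(\rho))=-\alpha(\rho)Qe_1$, so the required disturbance has norm $\alpha(r)\le\epsilon$. By (4) and the inequality $1-\rho^{2a_2}\ge a_2(1-\rho^2)$ on $[0,1]$, this stage takes at most
$$\kappa T_0\int_0^1\frac{d\rho}{\sqrt{1-\rho^{2a_2}}}\le\frac{\pi\kappa T_0}{2\sqrt{a_2}}.$$

Finally, with $r$ fixed, every solution of $\dot\xi=\alpha(r)\tau(\xi)/r$ on the sphere gives an $\epsilon$-solution, with $\phi=\alpha(r)Q\xi$. While $\xi\ne e_1$, (8) gives $\frac d{dt}H(q)\ge1/(\kappa T_0)$. Since $|H|<3$, a backward solution from $\xi^*$ meets $e_1$ within time $6\kappa T_0$. Read forward, it joins $p(r)$ to the target.

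The three durations sum to at most $T_0(2\pi\mu+1/a_2+7\kappa^2)\le T$. Thus $\mathcal R_\epsilon(t,x_0)=K(r_\epsilon)$ for all $x_0$ and all $t\ge T$. Taking $x_0=0$ identifies $R_\epsilon$. ∎

**Corollary 1.** *Let $T>0$. There is a continuous $f$ on $\mathbb R^n$ for which $\dot x=f(x)+\phi$ settles exactly in time $T$ if and only if $n\ge2$.*

*Proof.* Combine Theorem 1(ii) with Theorem 2, taking $c_1c_2$ large. ∎

**Remark 2.** Inequality (10) has the form of (1), and by itself it only gives asymptotic approach to $R_\epsilon$. The extra effect comes from the spiral, where neighboring spheres touch to first order. Near it, a small inward motion crosses many levels of $V$. The field $\tau$ carries the state there. To resist, the disturbance must act tangentially, which weakens its outward push.

## IV. Case Study: Headway Problem

In this section, we obtain exact settling with a single input. The setting is a simplified longitudinal version of the driving problem in [3].

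### A. Problem Formulation

An Ego car is to keep a constant distance behind a Lead car. Let $y$ be its position error and $v$ the relative speed, so that
$$\dot y=v,\qquad\dot v=u+\phi. \tag{12}$$
The disturbance $\phi$ combines the actuation error and the unknown acceleration of the Lead car. The input $u$ is unconstrained.

**Problem 1.** Find a continuous feedback $u(y,v)$, independent of $\epsilon$, under which (12) settles exactly.

Take $\mu>2$, so that $a_2>1/2$, and extend $\alpha$ to an odd function. Then $\beta=\frac12(\alpha^2)'$ is odd, continuous and strictly increasing. For $y\ne0$, let
$$z=-v/\alpha(y),\qquad \bar z=\min\{1,\max\{0,z\}\}.$$
We use the feedback
$$u(y,v)=\beta(y)\Big(6-8\sqrt{1-\bar z^2}\Big),\qquad u(0,v)=0. \tag{13}$$
It is odd in $(y,v)$, and it is continuous because $|u|\le6|\beta(y)|$.

### B. Closed-Loop Analysis

The punctured plane is partitioned by the regions
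$$\Omega_1=\{y<0,\ v>|\alpha(y)|\},\quad \Omega_2=\{y\ge0,\ v>0\},\quad \Omega_3=\{y>0,\ 0\le z\le1\},$$
and their negatives. In $\Omega_2$, we have $u=-2\beta(y)$. In $\Omega_3$,
$$\dot y=-z\,\alpha(y),\qquad \dot z=\alpha'(y)\Big(8\sqrt{1-z^2}-6+z^2-\frac\phi{\beta(y)}\Big). \tag{14}$$

Put $W(y)=2\alpha(y)^2-2\epsilon y$. For $\epsilon>0$, define $y_1,y_2>0$ by
$$W(y_1)=0,\qquad 5\beta(y_2)=\epsilon .$$
For $\epsilon=0$, let $y_1=y_2=0$. Since $y\alpha'\ge a_2\alpha$ for $y>0$, we have $\beta(y_1)\ge a_2\epsilon$. In particular, $y_2<y_1$ when $\epsilon>0$.

With $\delta=2-1/a_2\in(0,1)$, define the finite times
$$T_1=T_0\Big(\frac4\delta+\pi\mu\sqrt{\frac{14}\delta}\Big),\qquad T_2=T_0\int_0^1\frac{d\rho}{\sqrt{2(\rho-\rho^{2a_2})}} .$$

**Lemma 3.** *An $\epsilon$-solution of (12)–(13) can remain*

*(a) in $\Omega_1$ for a time of at most $\pi\mu T_0$;*

*(b) in $\Omega_2\cap\{v^2+W(y)\ge0\}$ for a time of at most $T_2$;*

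*(c) in $\Omega_3$, with $\phi\le\beta(y)/a_2$, for a time of at most $T_1$.*

*The condition on $\phi$ in (c) holds if $y\ge y_1$ or $\phi\le0$.*

*Proof.* Part (a) follows from $\frac d{dt}|y|\le-\alpha(|y|)$ and (4).

For (b), consider a compact time interval, and let $\bar y$ be the larger of $y_1$ and the final value of $y$. The quantity $v^2+W(y)$ is nonnegative and has derivative $2v(\phi-\epsilon)\le0$. Hence it is at least $W(\bar y)$. With $\rho=y/\bar y$, using (4) and $\epsilon\bar y\le\alpha(\bar y)^2$, we get
$$v^2\ge W(\bar y)-W(y)\ge2\alpha(\bar y)^2(\rho-\rho^{2a_2}).$$
Integrating $dy/v$ gives the bound.

For (c), (14) and $\sqrt{1-z^2}\ge1-z^2$ give $\dot z\ge\alpha'(y)(\delta-7z^2)$. Also, $\alpha'\ge1/(2T_0)$. Let $z_0=\sqrt{\delta/14}$. Then $\dot z\ge\delta/(4T_0)$ whenever $z\le z_0$, so $z\ge z_0$ from time $4T_0/\delta$ onward. After that, $\dot y\le-z_0\alpha(y)$, which can last at most $\pi\mu T_0/z_0$. ∎

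The square root in (13) is needed for the next lemma. It forces an extremal solution through the exact point at which the edge $z=1$ stops being a barrier.

**Lemma 4.** *Let $\epsilon>0$. A solution from $(y_1,0)$ with $\phi\equiv-\epsilon$ reaches $(y_2,-\alpha(y_2))$ within time $T_1$, and stays in $\Omega_3$ until then.*

*Proof.* Let $w=\epsilon/\beta(y)$, so that $w<5$ while $y>y_2$. In this range, (14) gives $\dot z>0$ at $z=0$ and $\dot z<0$ at $z=1$. Thus the solution stays in $\Omega_3$, with $z>0$ for $t>0$. By Lemma 3(c), it reaches $y=y_2$ within time $T_1$.

Let $\eta=\sqrt{1-z^2}$. We claim that $3\eta+w<5$ while $y>y_2$. This holds initially, because $w\le1/a_2<2$ at $y=y_1$.

At a first time of equality, $\eta=(5-w)/3>0$, and (14) gives
$$\dot z=\alpha'(5\eta-\eta^2)\ge4\alpha'\eta,\qquad\text{so}\qquad\dot\eta=-z\dot z/\eta\le-4z\alpha'.$$
Next, $\beta'=\alpha'^2+\alpha\alpha''\le2\alpha'^2$, because
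$$y^2(\alpha'^2-\alpha\alpha'')=a_1c_1^2y^{2a_1}+a_2c_2^2y^{2a_2}+(2-4/\mu^2)c_1c_2y^2>0.$$
Hence $\dot w=wz\beta'/\alpha'\le10z\alpha'$. It follows that
$$3\dot\eta+\dot w\le-2z\alpha'<0,$$
which is impossible at a first time of equality. This proves the claim.

As $y\to y_2$, we have $w\to5$, and therefore $\eta\to0$. ∎

**Theorem 3.** *Let $\mu>2$ and $T_3=\pi\mu T_0+2T_1+T_2$. The closed loop (12)–(13) settles exactly in time $3T_3$. This time equals a constant depending only on $\mu$, divided by $\sqrt{c_1c_2}$.*

*Proof.* Let $N=v^2+2\alpha(y)^2$. Since $v(u+2\beta(y))\le0$, we have $\dot N\le2\epsilon\sqrt N$, and so
$$\sqrt{N(t)}\le\sqrt{N(0)}+\epsilon t. \tag{15}$$
This gives forward completeness, and stability for $\epsilon=0$.

For $\epsilon>0$, fix a solution from Lemma 4. Its path $\Gamma$ is a graph $z=\gamma(y)$ over $[y_2,y_1]$, with $\gamma(y_1)=0$ and $\gamma(y_2)=1$. Extend $\gamma$ by $1$ on $(0,y_2)$, and define
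$$C_1=\{y\ge0,\ v\ge0,\ v^2+W(y)\le0\},\qquad C_2=\{0<y\le y_1,\ 0\le z\le\gamma(y)\}.$$
Let $C$ be the union of $C_1$, $C_2$ and their negatives. This set is closed. For $\epsilon=0$, let $C=\{0\}$.

*Each point of $C$ is reached from the origin within time $T_3$.* A nonzero point of $C_1$ lies on the arc
$$v^2+2\alpha(y)^2=2\epsilon'y,\qquad v\ge0,$$
for some $\epsilon'\in(0,\epsilon]$. The solution from the origin with $\phi\equiv\epsilon'$ traverses this arc within time $T_2$, by Lemma 3(b) applied with $\epsilon'$. Since $(y_1,0)\in C_1$, the points of $\Gamma$ are reached within time $T_2+T_1$.

From any other point of $C_2$, solve backward with $\phi\equiv-\epsilon$. In backward time, $y$ does not decrease. The solution cannot leave $C_2$ through $\{z=1,\ y<y_2\}$, since $\dot z>0$ there. By Lemma 3(c), within time $T_1$ it meets either $\Gamma$ or the segment $\{v=0,\ 0<y\le y_1\}\subset C_1$. The remaining points of $C$ follow by symmetry.

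*Each $\epsilon$-solution meets $C$ within time $T_3$.* Consider a solution while it avoids $C$. By symmetry, it suffices to examine three regions.

- It leaves $\Omega_1$ within time $\pi\mu T_0$, and enters $\Omega_2$ or $-\Omega_3$.
- It leaves $\Omega_2$ within time $T_2$, and enters $\Omega_3$.
- It cannot leave $\Omega_3$. Outside $C$, the edge $z=0$ has $y>y_1$, so $\dot z\ge\alpha'\delta>0$. The edge $z=1$ has $y>y_2$, so $\dot z\le\alpha'(\epsilon/\beta-5)<0$.

In $\Omega_3$, the solution spends at most $T_1$ in $\{y\ge y_1\}$. After that, $z>\gamma(y)$ and hence $y>y_2$. The remaining time is at most
$$\int_{y_2}^{y_1}\frac{dy}{\gamma(y)\alpha(y)}\le T_1,$$
since this integral is the duration of $\Gamma$. The total is at most $T_3$.

Now let $t\ge T_3$. Every $\epsilon$-solution meets $C$ during $[t-T_3,t]$, so
$$\mathcal R_\epsilon(t,x_0)\subset\mathcal R_\epsilon(2T_3,0).$$
In particular, $A_\epsilon=\mathcal R_\epsilon(2T_3,0)$. Uniform limits of $\epsilon$-solutions are $\epsilon$-solutions, so this set is compact by (15) and the Arzelà–Ascoli theorem. It therefore equals $R_\epsilon$, and it lies in $\{\sqrt N\le2\epsilon T_3\}$.

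Conversely, the case $\epsilon=0$ shows that $\phi=0$ takes any $x_0$ to the origin within time $T_3$. Hence $\mathcal R_\epsilon(t,x_0)\supset R_\epsilon$ for $t\ge3T_3$, which proves (3). ∎

## V. Discussion

Exact settling concerns the end of the transient, and does not shrink the residual set. Both $f_\kappa$ and $f_{\rm rad}$ have residual balls of radius $\alpha^{-1}(\epsilon)$, but only $f_\kappa$ reaches its ball in a fixed time. The benefit is that a closed state constraint holds for all $t\ge T$, all initial states and all admissible disturbances if and only if the constraint set contains $R_\epsilon$.

Solutions under (7) need not be unique. The upper bounds hold for all of them, while Step 3 selects particular ones. This selection does not inflate the residual set. Each interior target is reached with $\|\phi\|\le\alpha(r)<\epsilon$, so the same path is admissible for every sufficiently close field, including smooth ones.

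By Theorem 1(i), smoothing $f_\kappa$ along the spiral destroys exact settling, just as smoothing at the origin destroys FxTS. Input bounds, safety constraints and measurement noise are not treated here, and the constants have not been optimized.

## VI. Conclusion

We showed that a continuous, time-invariant system with disturbances in all state directions can reach its exact residual set in one fixed time, for all disturbance bounds, precisely when its dimension is at least two. We also showed that this requires a failure of the Lipschitz condition away from the origin, and we gave an explicit feedback for the double integrator. Longer integrator chains remain open. So does the question of whether one continuous field can have an FxTS equilibrium under every small constant disturbance.

## Appendix I. Proof of Lemma 1

We first show that $D^+b(\epsilon)>0$ for some $\epsilon\in I$. Suppose not. Then $I$ is covered by the sets
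$$I_k=\{\epsilon\in I:\ b(\epsilon')-b(\epsilon)\le\epsilon'-\epsilon\ \text{ for all }\epsilon'\in I\cap(\epsilon,\epsilon+1/k]\}.$$
By Baire's theorem, some $I_k$ is dense in an open subinterval, which we may take shorter than $1/k$.

For $\epsilon<\epsilon'$ in this subinterval, choose $\epsilon_j\in I_k$ with $\epsilon_j\uparrow\epsilon$. Monotonicity gives
$$b(\epsilon')-b(\epsilon)\le b(\epsilon')-b(\epsilon_j)\le\epsilon'-\epsilon_j .$$
Thus $b$ is Lipschitz on the subinterval. Its derivative vanishes a.e., so it is constant there, a contradiction.

Fix $\epsilon$ with $D^+b(\epsilon)>0$, and suppose that $w$ has properties 1 and 2. For small $\eta$, let $t_\eta$ be the last time at which $w=b(\epsilon+\eta)$. By right-continuity and property 1, this time exists and tends to $t_*$ as $\eta\to0$. Integrating property 2 over $[t_\eta,t_*]$ gives
$$\frac{b(\epsilon+\eta)-b(\epsilon)}\eta\le L(t_*-t_\eta)\longrightarrow0,$$
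which contradicts the choice of $\epsilon$. ∎

## Appendix II. Proof of Lemma 2

Taking the inner product of (9) with $\xi$ gives $g=\theta(1-\xi\cdot d)$. Since $\|d\|\le1$, we also have $\|d-\xi\|^2\le2(1-\xi\cdot d)$. Therefore,
$$\theta\le\frac{2g}{a_2(1-s)},\qquad \theta\|d-\xi\|\le\sqrt{2\theta g}. \tag{16}$$

*Passages through $e_1$.* On $[s_0,s_1]$, (9) and (16) give $\xi'=\kappa e_2+O(\|\xi-e_1\|)$. If $\xi(\bar s)=e_1$, it follows that
$$\xi(s)=e_1+\kappa(s-\bar s)e_2+O\big((s-\bar s)^2\big),\qquad q(s)\sim\frac2{\kappa(s-\bar s)}.$$
Such passages are isolated, hence finite in number. At each of them, $q$ jumps from $-\infty$ to $+\infty$.

*Between passages.* We have
$$P\cdot J\xi=g\xi_1-\xi_2^2,\qquad P\cdot(\xi-e_1)=-g\xi_2,\qquad P\cdot\tau=\tfrac2\kappa g^{5/4}.$$
Together with (8), (9) and (16), these give
$$q'\ge\frac\kappa g-\kappa(1+q^2)-q+\frac{2\theta}\kappa g^{-3/4}-\sqrt{\frac{2\theta}g}.$$
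Now apply the three estimates
$$\sqrt{\frac{2\theta}g}\le\frac\kappa g+\frac\theta{2\kappa},\qquad |q|\le\frac\kappa2(1+q^2),\qquad 2g^{-3/4}-\frac12\ge\frac23(1+q^2)^{3/4}.$$
The last one follows from (8) and $2^{1/4}-\frac12>\frac23$. We obtain
$$q'\ge\frac{2\theta}{3\kappa}(1+q^2)^{3/4}-\frac{3\kappa}2(1+q^2). \tag{17}$$

*Integration.* Let $M(s)=(1-s)^{-1/2}\ge1$, and let
$$S=\{s\in[s_0,s_1]:\ \xi(s)\ne e_1,\ |q(s)|<M(s)\}.$$
Outside $S$, (8) gives $g\le2(1-s)$, so $\theta\le4/a_2$ by (16). This part contributes at most $4/a_2$ to the integral.

To estimate the rest, define
$$\Psi=H\big(\max\{-M,\min\{q,M\}\}\big)+H(M)\in[0,6].$$
This function equals $0$ just before each passage and $2H(M)$ just after it. Hence it is piecewise Lipschitz, and its jumps are upward.

Outside $S$, $\Psi$ agrees with one of the nondecreasing functions $0$ and $2H(M)$, so $\Psi'\ge0$ a.e. there. On $S$, (17) and $1+q^2\le2M^2$ give
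$$\Psi'\ge\frac{2\theta}{3\kappa}-\frac{3\kappa}2\Big(\frac2{1-s}\Big)^{1/4}.$$
Integrating, and using $\kappa\ge1$, we find
$$\frac2{3\kappa}\int_S\theta\,ds\le6+2^{5/4}\kappa\le8.4\,\kappa .$$
Thus $\int_S\theta\,ds\le13\kappa^2$, which completes the proof. ∎
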